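# A short proof of the expansion of the residual distribution function in nonparametric multiple regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the empirical distribution function of local polynomial residuals in a heteroscedastic regression model with multivariate covariates, and give an elementary proof of its uniform expansion, due to Neumeyer and Van Keilegom. The conditions on the bandwidth and on the error distribution are theirs. The regularity of the compact covariate support, which their proof uses tacitly, is stated explicitly. The kernel and the covariate density need not be smooth. The proof divides the sample into about $n^{1/3}$ blocks and applies Bernstein's inequality in each block, given the others. It uses no entropy bound, no chaining, and no uniform rate for the curve estimators or their derivatives.

**Key words:** Bernstein's inequality, Local polynomial estimator, Nonparametric regression, Residual distribution, Stability.

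## 1 Introduction

Many specification tests in nonparametric regression are built from the empirical distribution of residuals. Their usual setting is the model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where the covariate $X$ takes values in $\mathbb R^d$ and the error $\varepsilon$ is independent of $X$, with mean zero and variance one. The theory of these tests rests on an expansion of the residual distribution function, up to a remainder that is uniformly $o_P(n^{-1/2})$. Akritas and Van Keilegom (2001) obtained such an expansion for $d=1$. Neumeyer and Van Keilegom (2010) obtained it for general $d$, with local polynomial estimators of $m$ and $\sigma$. In this paper we give a short and self-contained proof of the latter result.

The difficulty is that the same errors are used to fit the curves and to form the residuals. The established solution has three stages. One shows that the fitted curves lie in a ball of a Hölder space of order larger than $d$, which requires uniform bounds on their derivatives. One then bounds the bracketing entropy of a class of indicators indexed by this ball. Finally one invokes the asymptotic equicontinuity of the empirical process over that class. Müller, Schick and Wefelmeyer (2009) and Chown (2016) also work with Hölder balls, and they remove the smoothness assumption on the covariate density. Müller, Schick and Wefelmeyer (2004) use exponential inequalities for degenerate $U$-statistics instead, but they treat a smoothed distribution function in the homoscedastic model with $d=1$.

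We replace the three stages by one observation. A block of about $n^{2/3}$ errors moves each fitted value by only $o(n^{-1/2})$, apart from the effect of a few large errors, on which we condition. Given the remaining data, the residuals in the block can therefore be sandwiched between independent variables, and Bernstein's inequality applies.

Conditioning on the data outside a block is the idea behind sample splitting [see Schick (1986), Chernozhukov et al. (2018)]. As a device of proof for estimators that do not split the sample, it comes from the theory of stable algorithms [Feldman and Vondrák (2019), Lemma 3.3; Bousquet, Klochkov and Zhivotovskiy (2020), proof of Theorem 4]. Chen, Syrgkanis and Austern (2022) use stability in place of Donsker conditions in semiparametric estimation. These stability results concern a single loss or moment function that changes little with one observation, whereas we deal with a family of indicators. Sandwiching such indicators on a finite grid is classical for parametric residuals [see Koul (2002)]. Our contribution is the combination of these ideas that yields the expansion over the whole bandwidth range of Neumeyer and Van Keilegom (2010), under their moment condition.

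Section 2 contains the estimator, the conditions and the results. Section 3 explains the choice of the blocks. The proofs are collected in the Appendix.

## 2 Expansion of the residual distribution function

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample from (1.1). Write $F$ and $f$ for the distribution function and the density of $\varepsilon$, and $f_X$ and $R_X$ for the density and the support of $X$. Let $K(u)=\prod_{j=1}^dk(u_j)$ be a product kernel and $H=\operatorname{diag}(h_1,\dots,h_d)$ a matrix of bandwidths. The local polynomial estimator of degree $p$ is $\widehat m(x)=\widehat q(x)$, where $\widehat q$ minimizes

$$\sum_{j=1}^n\{Y_j-q(X_j)\}^2K\big(H^{-1}(X_j-x)\big) \tag{2.1}$$

over all polynomials $q$ of degree at most $p$. Let $\widehat m_2(x)$ be the same estimator computed from the $Y_j^2$, and put $\widehat\sigma^2=\widehat m_2-\widehat m^2$. The residuals and their distribution function are

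$$\widehat\varepsilon_i=\frac{Y_i-\widehat m(X_i)}{\widehat\sigma(X_i)},\qquad \widehat F(y)=n^{-1}\sum_{i=1}^nI(\widehat\varepsilon_i\le y). \tag{2.2}$$

If the fit at $X_i$ is not unique, or if $\widehat\sigma^2(X_i)\le0$, then $\widehat\varepsilon_i$ may be given any value.

We work under the following conditions.

**(C1)** $k$ is a bounded probability density that vanishes outside $[-1,1]$.

**(C2)** There is a sequence $h$ such that each $h_j/h$ has a finite positive limit, $nh^{2p+2}\to0$, and $nh^{3d+\delta}\to\infty$ for some $\delta>0$.

**(C3)** $R_X$ is compact, and $f_X$ is bounded and bounded away from zero on $R_X$. Moreover,
$$\liminf_{n\to\infty}\ \inf_{x\in R_X}\int K(u)\,I(x+Hu\in R_X)\,du>0. \tag{2.3}$$

**(C4)** $\inf_{R_X}\sigma>0$, and Taylor's formula of order $p$ holds on $R_X$ for $g=m$ and $g=\sigma$. That is, there are a constant $C$ and polynomials $q_x$ of degree at most $p$, with coefficients bounded uniformly in $x$, such that
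$$|g(x')-q_x(x')|\le C|x'-x|^{p+1}\qquad(x,x'\in R_X). \tag{2.4}$$

**(C5)** $f$ is continuously differentiable, $\sup_y y^2|f'(y)|<\infty$, and $E|Y|^6<\infty$.

Conditions (C2) and (C5) are those of Neumeyer and Van Keilegom (2010). They assume in addition that $k$ is symmetric and has $d$ derivatives, that the distribution function of $X$ has $2d+1$ derivatives, and that $m$ and $\sigma$ have $p+2$ uniformly continuous derivatives in the interior of $R_X$.

They do not list any condition on the shape of $R_X$, but the proof of their Lemma A.2 uses both (2.3) and (2.4). It expands the regression function by Taylor's formula between nearby points of $R_X$. It also uses, at every $x\in R_X$, weights that sum to one and are bounded by a multiple of $K/(nh^d)$, and this forces (2.3). Both properties follow from their conditions if $R_X$ is a product of intervals, or if $R_X$ is convex and $k(0)>0$. More generally, (2.4) holds whenever $m$ and $\sigma$ have $p+1$ continuous derivatives near $R_X$, and (2.3) holds under an interior cone condition if $k$ is bounded away from zero near the origin.

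Some condition of this kind is needed even to define the residuals. Take $R_X=\{0\le x_1\le1,\ |x_2|\le x_1/10\}$, $h_1=h_2=h$, and a smooth symmetric $k$ that vanishes on $[-1/2,1/2]$. Then all weights in (2.1) vanish at every $x\in R_X$ with $x_1\le h$, and the number of such design points is of order $nh^2\gg n^{1/2}$.

The following results are Theorem 2.1 and Corollary 2.2 of Neumeyer and Van Keilegom (2010).

**Theorem 2.1** *Assume (C1)–(C5), and let $\varphi(t,y)=f(y)\{t+\tfrac y2(t^2-1)\}$. Then*

$$\sup_{y\in\mathbb R}\Big|\widehat F(y)-n^{-1}\sum_{i=1}^n\big\{I(\varepsilon_i\le y)+\varphi(\varepsilon_i,y)\big\}\Big|=o_P(n^{-1/2}).$$

**Corollary 2.2** *Assume (C1)–(C5). Then $n^{1/2}(\widehat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process $G$ with*

$$\operatorname{Cov}\big(G(y_1),G(y_2)\big)=\operatorname{Cov}\big(I(\varepsilon\le y_1)+\varphi(\varepsilon,y_1),\ I(\varepsilon\le y_2)+\varphi(\varepsilon,y_2)\big).$$

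## 3 Choice of the blocks

This section only motivates the exponents used in the Appendix, and it ignores logarithmic factors. Let $N=nh_1\cdots h_d$ be the local sample size, so that the fitted values have errors of order $N^{-1/2}$. Divide the sample into $L$ blocks of equal size. Two requirements arise.

First, one block contributes about $(LN)^{-1/2}$ to each fitted value. This is negligible against $n^{-1/2}$ if $L\gg n/N$.

Second, once this contribution is removed, the differences $I(\widehat\varepsilon_i\le y)-I(\varepsilon_i\le y)$ in the block are conditionally independent, with variances of order $N^{-1/2}$. Their sum fluctuates by $(n/L)^{1/2}N^{-1/4}$. Adding the blocks by the triangle inequality gives $(nL)^{1/2}N^{-1/4}$, which is negligible against $n^{1/2}$ if $L\ll N^{1/2}$.

The two requirements are compatible when $N\gg n^{2/3}$, that is, when $nh^{3d}\to\infty$. Condition (C2) provides this with a small power of $n$ to spare, and $L\approx n^{1/3}$ then always works.

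The first requirement fails for unusually large errors, whose squares affect $\widehat\sigma$ too strongly. We therefore include the errors exceeding $n^{1/12}$ in absolute value in the conditioning. Since $E\varepsilon^6<\infty$, there are only $o_P(n^{1/2})$ of them.

**Remark 3.1** The form of the local polynomial estimator is used only in Lemma A.1. Theorem 2.1 therefore holds for any linear smoother whose weights depend only on the covariates and satisfy the conclusions of that lemma.

## Appendix: Proofs

Throughout, (C1)–(C5) are assumed and $n$ is large. The constant $C$ may change from line to line. Neither it nor the constants in the $O$-terms depend on $n$, $y$, the indices or the block. We write $E_X$ for the expectation given $X_1,\dots,X_n$. By (C4), $m$ and $\sigma$ are bounded and Lipschitz on $R_X$, so (C5) gives $E\varepsilon^6<\infty$. By (C2) there is $\kappa\in(0,1/12]$ such that

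$$n^{2/3+4\kappa}\le N\le n,\qquad h^{p+1}=o(n^{-1/2}). \tag{A.1}$$

Fix a partition of $\{1,\dots,n\}$ into $L=\lfloor n^{1/3}\rfloor$ *blocks* whose sizes differ by at most one.

We use Bernstein's inequality in the following form. If the $\xi_j$ are independent and $|\xi_j|\le1/\lambda$, then

$$\Big|\sum_j(\xi_j-E\xi_j)\Big|\le\lambda\sum_jE\xi_j^2+\lambda^{-1}\log^2n \tag{A.2}$$

with probability at least $1-2\exp(-\log^2n)$. Indeed, $e^t\le1+t+t^2$ for $|t|\le1$, so that $Ee^{\pm\lambda\xi_j}\le\exp(\pm\lambda E\xi_j+\lambda^2E\xi_j^2)$, and Markov's inequality gives (A.2). Polynomially many instances of (A.2) thus hold simultaneously with probability tending to one, even if each is applied conditionally on a different $\sigma$-field.

Let $z(u)$ be the vector of monomials of degree at most $p$, starting with $1$, and let $e_1$ be the first unit vector. Put $u_{ij}=H^{-1}(X_j-X_i)$, and write $j\sim i$ if $u_{ij}\in[-1,1]^d$. Define

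$$S_i=N^{-1}\sum_jz(u_{ij})z(u_{ij})^\top K(u_{ij}),\qquad w_{ij}=N^{-1}e_1^\top S_i^{-1}z(u_{ij})K(u_{ij}).$$

If $S_i$ is invertible, the normal equations give $\widehat m(X_i)=\sum_jw_{ij}Y_j$ and $\widehat m_2(X_i)=\sum_jw_{ij}Y_j^2$.

The first lemma concerns the covariates only. Part (c) is a multivariate counterpart of Lemma 4.4 in Müller, Schick and Wefelmeyer (2004).

**Lemma A.1** *There are events $\Omega_n$, determined by the covariates and with $P(\Omega_n)\to1$, on which all $S_i$ are invertible and the following hold.*

*(a) $|w_{ij}|\le CN^{-1}I(j\sim i)$, and for each $i$ every block contains at most $CN/L$ indices $j\sim i$.*

*(b) $\sum_jw_{ij}q(X_j)=q(X_i)$ for every polynomial $q$ of degree at most $p$.*

*(c) The column sums $w_{\cdot j}=\sum_iw_{ij}$ satisfy $\sum_j(w_{\cdot j}-1)^2=o_P(n)$.*

**Proof.** Let $g$ be bounded and vanish outside $[-1,1]^d$. Given $X_i$, the variables $g(u_{ij})$, $j\ne i$, are independent. They have mean $(N/n)\int g(u)f_X(X_i+Hu)\,du$ and second moment at most $CN/n$. Every block $B$ satisfies $|B|N/n\ge n^{1/3}$. Hence (A.2) with $\lambda=n^{-1/6}$ shows that, with probability tending to one,

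$$\Big|\frac n{|B|N}\sum_{j\in B}g(u_{ij})-\int g(u)f_X(X_i+Hu)\,du\Big|\le Cn^{-1/6}\log^2n \tag{A.3}$$

for all $i$ and $B$; the term $j=i$ contributes only $O(n^{-1/3})$. Averaging over the blocks gives (A.3) for $B=\{1,\dots,n\}$ as well. Let $\Omega_n$ be the event that (A.3) holds for the indicator of $[-1,1]^d$ and for the entries of $z(u)z(u)^\top K(u)$ and $z(-u)K(-u)$. The indicator yields the count in (a).

By (C3) there is $c>0$ such that, for $x\in R_X$, unit vectors $\beta$ and $\eta>0$,

$$\int\{\beta^\top z(u)\}^2K(u)f_X(x+Hu)\,du\ge\eta^2\Big[c-C\operatorname{vol}\{u\in[-1,1]^d:|\beta^\top z(u)|\le\eta\}\Big].$$

The volume tends to zero as $\eta\to0$, because the zero set of a nonzero polynomial is a null set. The convergence is uniform in $\beta$ by compactness of the unit sphere. Fixing a small $\eta$ and using (A.3), we get $\|S_i^{-1}\|\le C$ on $\Omega_n$, which completes (a). Part (b) is the identity $\sum_jw_{ij}z(u_{ij})^\top=e_1^\top$.

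For (c), let $S=\int zz^\top K$, which is positive definite, and put

$$\omega_n(x)=n^{-1/6}\log^2n+\int_{[-2,2]^d}|f_X(x+Hu)-f_X(x)|\,du.$$

Since $f_X$ is bounded and translation is continuous in $L^1(\mathbb R^d)$, we have $E\omega_n^2(X)\le CE\omega_n(X)\to0$. For $i\sim j$, (A.3) gives $S_i=f_X(X_j)S+O(\omega_n(X_j))$. Both matrices have bounded inverses, so

$$S_i^{-1}=\{f_X(X_j)S\}^{-1}+O(\omega_n(X_j)).$$

Since $u_{ij}=-u_{ji}$ and $\int zK=Se_1$, (A.3) also gives

$$N^{-1}\sum_iz(u_{ij})K(u_{ij})=f_X(X_j)Se_1+O(\omega_n(X_j)).$$

There are at most $CN$ indices $i\sim j$. The last two displays therefore yield $w_{\cdot j}=1+O(\omega_n(X_j))$, and (c) follows. $\square$

From now on we work on $\Omega_n$, and we set all $w_{ij}=0$ outside it. Define

$$Z_{ij}=\frac{Y_j-m(X_i)}{\sigma(X_i)},\qquad \psi_{ij}=w_{ij}\begin{pmatrix}Z_{ij}\\ Z_{ij}^2-1\end{pmatrix},\qquad U_i=\begin{pmatrix}a_i\\ b_i\end{pmatrix}=\sum_j\psi_{ij},\qquad \zeta_j=\begin{pmatrix}\varepsilon_j\\ \varepsilon_j^2-1\end{pmatrix}.$$

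Since $\sum_jw_{ij}=1$, the vector $U_i$ describes the errors of both fits at $X_i$:

$$\widehat m(X_i)=m(X_i)+\sigma(X_i)a_i,\qquad \widehat\sigma^2(X_i)=\sigma^2(X_i)(1+b_i-a_i^2). \tag{A.4}$$

Given the covariates, $\psi_{ij}$ is a function of $\varepsilon_j$ alone. For $j\sim i$, the Lipschitz property of $m$ and $\sigma$ gives $|Z_{ij}-\varepsilon_j|\le Ch(1+|\varepsilon_j|)$. Hence

$$|\psi_{ij}-w_{ij}\zeta_j|\le Ch|w_{ij}|(1+\varepsilon_j^2),\qquad |\psi_{ij}|\le CN^{-1}(1+\varepsilon_j^2)I(j\sim i). \tag{A.5}$$

**Lemma A.2** *We have $\sum_i|U_i|^2=O_P(n/N)$ and $\sum_iU_i=\sum_i\zeta_i+o_P(n^{1/2})$.*

**Proof.** The two coordinates of $E_XU_i$ have the form $\sum_jw_{ij}g(X_j)$, with

$$g(x)=\frac{m(x)-m(X_i)}{\sigma(X_i)}\qquad\text{and}\qquad g(x)=\frac{\{m(x)-m(X_i)\}^2+\sigma^2(x)}{\sigma^2(X_i)}-1.$$

Both functions vanish at $X_i$. Both satisfy (2.4) with uniform constants, since that property is preserved by sums and products. Lemma A.1(a) and (b) thus give $E_XU_i=O(h^{p+1})=o(n^{-1/2})$. By conditional independence and (A.5),

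$$E_X|U_i|^2\le|E_XU_i|^2+\sum_jE_X|\psi_{ij}|^2\le C/N,$$

which proves the first claim.

Next write $\sum_iU_i-\sum_i\zeta_i=\sum_j(\sum_i\psi_{ij}-\zeta_j)$. Given the covariates, this sum has mean $o(n^{1/2})$ and its terms are independent. By (A.5), the $j$th term has norm at most $C(|w_{\cdot j}-1|+h)(1+\varepsilon_j^2)$. The conditional variance of each coordinate is therefore at most $C\sum_j\{(w_{\cdot j}-1)^2+h^2\}=o_P(n)$, and Chebyshev's inequality gives the second claim. $\square$

Let $V_i=F(\varepsilon_i)$, which is uniform on $(0,1)$, and let $\ell(y)=f(y)(1,y/2)^\top$. Almost surely, no $\varepsilon_i$ lies in one of the countably many closed intervals on which $F$ is constant. Then $I(\varepsilon_i\le t)=I(V_i\le F(t))$ for all $i$ and $t$.

**Lemma A.3** *The function $\ell$ is bounded. Almost surely on $\Omega_n$, for all $i$ and $y$ there is $\theta_i(y)\in[0,1]$ such that*

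$$I(\widehat\varepsilon_i\le y)=I(V_i\le\theta_i(y)),\qquad |\theta_i(y)-F(y)-\ell(y)^\top U_i|\le C|U_i|^2.$$

**Proof.** By (C5), $|f'(t)|\le C(1+|t|)^{-2}$. So $f$ has limits at $\pm\infty$, which must be zero, and integration gives $f(t)\le C(1+|t|)^{-1}$. In particular $\ell$ is bounded.

For $v=(a,b)^\top$ with $|v|\le1/4$, put $t(v)=a+y(1+b-a^2)^{1/2}$. The square root exceeds $1/2$, so $1+|y|\le C(1+|t(v)|)$. The first and second derivatives of $t(v)$ are at most $C(1+|y|)$ in absolute value. The bounds on $f$ and $f'$ now show that the second derivatives of $v\mapsto F(t(v))$ are bounded, uniformly in $y$. At $v=0$ this function has value $F(y)$ and gradient $\ell(y)$.

If $|U_i|\le1/4$, then by (A.4) the inequality $\widehat\varepsilon_i\le y$ is equivalent to $\varepsilon_i\le t(U_i)$. We take $\theta_i(y)=F(t(U_i))$ and apply Taylor's formula. If $|U_i|>1/4$, we take $\theta_i(y)=I(\widehat\varepsilon_i\le y)$, and the bound holds because $1+|U_i|\le C|U_i|^2$. $\square$

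Call $\varepsilon_j$ *large* if $|\varepsilon_j|>n^{1/12}$. For a block $B$, let $\mathcal F_B$ be the $\sigma$-field generated by all covariates, the errors outside $B$, and the variables $\varepsilon_jI(|\varepsilon_j|>n^{1/12})$, $j\in B$. Put $\tau=n^{-1/2-\kappa}$.

**Lemma A.4** *There are random vectors $U_1',\dots,U_n'$ such that $U_i'$ is $\mathcal F_B$-measurable for $i\in B$, and $P(\max_i|U_i-U_i'|\le\tau)\to1$.*

**Proof.** Let $\xi_{ij}=\psi_{ij}I(|\varepsilon_j|\le n^{1/12})$. For $i\in B$ define

$$U_i'=U_i-\sum_{j\in B}(\xi_{ij}-E_X\xi_{ij}).$$

The errors in $B$ that are not large cancel, so $U_i'$ is $\mathcal F_B$-measurable. By (A.5), Lemma A.1(a) and (A.1),

$$|\xi_{ij}|\le\frac{Cn^{1/6}}N\le Cn^{-1/2-4\kappa},\qquad \sum_{j\in B}E_X|\xi_{ij}|^2\le\frac C{LN}\le Cn^{-1-4\kappa}.$$

Apply (A.2) to each coordinate, given the covariates, with $\lambda=n^{1/2+2\kappa}$. With probability tending to one we obtain $\max_i|U_i-U_i'|\le Cn^{-1/2-2\kappa}\log^2n\le\tau$. $\square$

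**Proof of Theorem 2.1.** The points $(F(y),\ell(y))$ form a bounded subset of $\mathbb R^3$. Hence there is a deterministic set $\mathcal Y$ of at most $Cn^3$ real numbers such that every $y$ has some $y'\in\mathcal Y$ with

$$|F(y)-F(y')|+|\ell(y)-\ell(y')|\le n^{-1}.$$

Let $r_i=C_1(\tau+|U_i'|^2)$, with a constant $C_1\ge1$ to be chosen below. For $y'\in\mathcal Y$ define

$$t_i^\pm=F(y')+\ell(y')^\top U_i'\pm r_i,\qquad s_i^\pm=F(y')\mp r_i,\qquad D_i^\pm=I(V_i\le t_i^\pm)-I(V_i\le s_i^\pm).$$

We first show that the sums of the $D_i^\pm$ concentrate. Fix a block $B$ and condition on $\mathcal F_B$. For $i\in B$ the thresholds $t_i^\pm$ and $s_i^\pm$ are then fixed, and the errors $\varepsilon_i$ are independent. A large error is known, and any other error has the law of $\varepsilon$ given $|\varepsilon|\le n^{1/12}$. So the conditional and unconditional probabilities that $V_i$ lies in a given interval differ by at most

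$$\pi_i=I(|\varepsilon_i|>n^{1/12})+P(|\varepsilon|>n^{1/12}).$$

Let $\Lambda$ be the uniform distribution function on $[0,1]$, and let $\mu_i^\pm=E(D_i^\pm\mid\mathcal F_B)$ for $i\in B$. Up to sign, $D_i^\pm$ is the indicator that $V_i$ lies in an interval, so

$$|\mu_i^\pm-\Lambda(t_i^\pm)+\Lambda(s_i^\pm)|\le\pi_i,\qquad E\{(D_i^\pm)^2\mid\mathcal F_B\}\le|t_i^\pm-s_i^\pm|+\pi_i. \tag{A.6}$$

Apply (A.2) in each block, given $\mathcal F_B$, with $\lambda=n^{-1/6+\kappa}\le1$, and add the $L$ bounds. With probability tending to one, for all $y'\in\mathcal Y$ and both signs,

$$\Big|\sum_i(D_i^\pm-\mu_i^\pm)\Big|\le\lambda\sum_i\big(|t_i^\pm-s_i^\pm|+\pi_i\big)+n^{1/2-\kappa}\log^2n. \tag{A.7}$$

Now suppose that $\Omega_n$ occurs, that (A.7) holds, and that $\max_i|U_i-U_i'|\le\tau$. Take any $y$ and its grid point $y'$. By Lemma A.3, if $C_1$ is large enough,

$$|\theta_i(y)-F(y')-\ell(y')^\top U_i'|\le C|U_i|^2+C\tau+n^{-1}(1+|U_i'|)\le r_i.$$

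Also $|F(y)-F(y')|\le r_i$. Thus $t_i^-\le\theta_i(y)\le t_i^+$ and $s_i^+\le F(y)\le s_i^-$, which gives the sandwich

$$D_i^-\le I(\widehat\varepsilon_i\le y)-I(\varepsilon_i\le y)\le D_i^+. \tag{A.8}$$

Moreover, $t_i^\pm$ and $s_i^\pm$ are within $2r_i$ of $\theta_i(y)$ and $F(y)$, respectively. These two numbers lie in $[0,1]$, and $\Lambda$ is 1-Lipschitz. Using (A.6), Lemma A.3 and $r_i\le C(\tau+|U_i|^2)$, we get

$$|\mu_i^\pm-\ell(y)^\top U_i|\le C(\tau+|U_i|^2)+\pi_i,\qquad |t_i^\pm-s_i^\pm|\le C(|U_i|+\tau+|U_i|^2).$$

Combining this with (A.7) and (A.8) yields

$$
\begin{aligned}
&\sup_y\Big|\sum_i\big\{I(\widehat\varepsilon_i\le y)-I(\varepsilon_i\le y)-\ell(y)^\top U_i\big\}\Big|\\
&\qquad\le C\Big(n\tau+\sum_i|U_i|^2+\lambda\sum_i|U_i|+\sum_i\pi_i\Big)+n^{1/2-\kappa}\log^2n.
\end{aligned}
$$

Each term on the right is $o_P(n^{1/2})$. Indeed, $n\tau=n^{1/2-\kappa}$. Lemma A.2, (A.1) and the Cauchy–Schwarz inequality give

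$$\sum_i|U_i|^2=O_P(n^{1/3}),\qquad \lambda\sum_i|U_i|=O_P(\lambda nN^{-1/2})=O_P(n^{1/2-\kappa}).$$

Finally, since $E\varepsilon^6<\infty$,

$$E\sum_i\pi_i=2nP(\varepsilon^6>n^{1/2})\le2n^{1/2}E\{\varepsilon^6I(\varepsilon^6>n^{1/2})\}=o(n^{1/2}).$$

As $\ell$ is bounded, Lemma A.2 allows us to replace $\ell(y)^\top\sum_iU_i$ by $\ell(y)^\top\sum_i\zeta_i=\sum_i\varphi(\varepsilon_i,y)$, uniformly in $y$. Dividing by $n$ completes the proof. $\square$

**Proof of Corollary 2.2.** By Theorem 2.1, up to a term that is uniformly $o_P(1)$, the process equals

$$n^{-1/2}\sum_i\{I(\varepsilon_i\le y)-F(y)\}+\ell(y)^\top n^{-1/2}\sum_i\zeta_i.$$

The first part is the ordinary empirical process, which is asymptotically tight by Donsker's theorem. The second part is asymptotically tight because $\ell$ is bounded and $n^{-1/2}\sum_i\zeta_i=O_P(1)$. The multivariate central limit theorem gives the finite-dimensional limits and the covariance. $\square$
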